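\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\mathrm{err}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\poly}{\mathrm{poly}}

\title{Differentially Private Learning of Markovian Arrival Processes:\\ Unbounded Rates and Tight Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
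A Markovian arrival process generates a stream of events from exponential clocks attached to $k$ hidden states. We ask how many individuals are needed to learn it privately, to total variation error $\alpha$, when each contributes the times and types of $N$ events. We assume nothing about mixing, rank or identifiability. Let $R\le\infty$ be a known bound on the ratio between the largest and smallest nonzero rate, both lying in a known interval. For fixed $k\ge5$ and a fixed number $m\ge4$ of event types, the sample complexity under $(\epsilon,\delta)$-differential privacy is
\[
\Theta\Big(\frac{\log\log N}{\alpha^2}+\frac{\min\{\log N+\log\log R,\ \log(1/\delta)\}}{\alpha\epsilon}\Big)
\]
for small $\alpha$, large $N\ge1/\alpha$, $R\ge N^2$, $\epsilon\le1$ and $0\le\delta\le\alpha\epsilon^2/\log N$. Thus the doubly logarithmic dependence on the range, known for one exponential distribution, extends to these processes, and approximate privacy removes all bounds on the rates. The key step is an initialization: $O(k/\alpha)$ records, however long and whatever the rates, reduce the problem to a list of candidates of size polylogarithmic in $N$. The upper bounds are polynomial in $k$ and $m$. The algorithms are not computationally efficient.
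\end{abstract}

\section{Introduction}

Exponential waiting times are usually parts of a larger system. In a queue, a network connection or a disease history, several exponential clocks compete, the winner changes a hidden state, and only some of the changes are recorded. The resulting model is the \emph{Markovian arrival process} (MAP) \cite{Neuts}. It contains exponential distributions, their mixtures, phase-type distributions, Markov-modulated Poisson processes and hidden Markov models (HMMs). MAPs are also dense among marked point processes \cite{AK}.

An event stream typically describes one person, so differential privacy (DP) \cite{DMNS} should protect the stream as a whole. This creates two difficulties. The rates can lie on many unrelated scales, which the learner has to locate privately. Moreover, a long stream can reveal some parameters very precisely, and a learner must match that precision to be close in total variation.

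Our starting point is the work of Mahpud and Sheffet \cite{MS} on a single exponential distribution with rate in $[\lambda_{\min},\lambda_{\max}]$. Their pure DP learner depends on $R=\lambda_{\max}/\lambda_{\min}$ through $\log\log R$, and their approximate DP learner needs no such interval. They ask about mixtures and models with several parameters. For sequential data, Gupta, Guzm\'an and Ullah \cite{GGU} study private learning of Markov chains whose states are observed. Without privacy, efficient HMM learners use rank conditions \cite{HKZ}. Rounding the parameters, as in \cite{AW}, avoids such conditions at a cost logarithmic in the length. Afzali et al.\ \cite{ABK} show that every learnable class is learnable under approximate DP. To apply their theorem here one first needs a non-private learner that is free of $R$. With the one given below, it yields about $(\log\log N)^3\log(1/\delta)/(\alpha^4\epsilon)$ records.

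Our goal is the exact order of the sample complexity. Each record consists of the first $N$ events of an independent copy of a $k$-state MAP with $m$ event types. Theorem~\ref{thm:main} shows that
\[
\Theta_{k,m}\Big(\frac{\log\log N}{\alpha^2}+\frac{\min\{\log N+\log\log R,\ \log(1/\delta)\}}{\alpha\epsilon}\Big)
\]
records are necessary and sufficient when $k\ge5$, $m\ge4$, $\alpha$ is small, $N\ge1/\alpha$ is large, $N^2\le R\le\infty$, $\epsilon\le1$ and $0\le\delta\le\alpha\epsilon^2/\log N$. In this regime, the cost of approximate privacy is $O_{k,m}(\log(1/\delta)/(\alpha\epsilon))$, whatever the rates and the length.

Section~\ref{sec:pure} gives the pure DP learner. It rests on two structural facts. First, arbitrarily separated time scales can be compressed into a bounded range. Second, after compression, the log-likelihood of a typical record is close to a polynomial of polylogarithmic degree on each of polylogarithmically many parameter cells. Section~\ref{sec:apps} treats heavy-tailed gaps and HMMs, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:approx} removes the bounds on the rates.

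Several tools come from earlier work. The compression is in the spirit of Frank and Tardos \cite{FT}. The polynomial approximation uses Kleene's state elimination, and its reduction of rank is inspired by width reduction in the coin problem \cite{BV}. Selection follows private minimum distance estimation \cite{BKSW,AAK}. Lists were connected to public data in \cite{BBC} and to approximate DP density estimation in \cite{AAL}. Correlated sampling as a route to privacy is from \cite{GKM21}, and its use on synthetic datasets is from \cite{ABK}.

The contributions are the following.
\begin{itemize}
\item An approximate DP learner for MAPs with arbitrary rates, and a pure DP learner whose dependence on the range is $\log\log R$.
\item An initialization from $O(k/\alpha)$ records, a number independent of $N$, $R$ and $m$. If that many records are public, pure DP also needs no bounds on the rates.
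\item Lower bounds that match in $N,R,\alpha,\epsilon$ and $\delta$ simultaneously, in the regime above.
\end{itemize}
All results concern sample complexity for data generated by a MAP. We do not claim efficient algorithms or an optimal dependence on $k$ and $m$.

\section{Preliminaries}

Throughout, $k,m\ge2$, $0<\alpha\le1/16$, $0<\epsilon\le1$ and $0\le\delta<1$. Logarithms are natural, and $C$ denotes a large absolute constant that may change between occurrences.

\subsection{Differential Privacy}

\begin{definition}
An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in O]\le e^\epsilon\Pr[\mathcal M(X')\in O]+\delta$ for all events $O$ and all datasets $X,X'$ that differ in one record. The case $\delta=0$ is \emph{pure} DP.
\end{definition}

If $X,X'$ differ in at most $j$ records, iteration gives \emph{group privacy}: $\Pr[\mathcal M(X)\in O]\le e^{j\epsilon}(\Pr[\mathcal M(X')\in O]+\delta/\epsilon)$.

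\begin{fact}[Exponential mechanism \cite{MT}]\label{fact:em}
Suppose each of $M$ candidates has a score that one record changes by at most $1$. Sampling with probability proportional to $e^{\epsilon\cdot\mathrm{score}/2}$ is $\epsilon$-DP. With probability at least $0.99$, the selected score is within $2\log(100M)/\epsilon$ of the maximum.
\end{fact}

\subsection{Probabilistic and Algebraic Background}

We write $\TV(P,P')=\sup_O|P(O)-P'(O)|$ and $P\phi=\E_P\phi$. The empirical distribution of a dataset $X$ is $\hat P_X$.

\begin{fact}[\cite{Warren,GJ}]\label{fact:signs}
Any $s$ real polynomials of degree at most $D$ in $d$ variables realize at most $(CsD)^d$ sign patterns in $\{-,0,+\}^s$.
\end{fact}

\begin{fact}[\cite{DL}]\label{fact:vc}
For a class of sets of VC dimension $v\ge1$ and $X\sim P^n$, $\E\sup_O|\hat P_X(O)-P(O)|\le C\sqrt{v/n}$.
\end{fact}

\begin{fact}[Correlated sampling \cite{AS}]\label{fact:couple}
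Countably many distributions $P_i$ on a standard Borel space admit a coupling $(Y_i)$ with $\Pr[Y_i\ne Y_j]\le2\,\TV(P_i,P_j)$ for all $i,j$.
\end{fact}

\subsection{Markovian Arrival Processes}

A MAP is a continuous-time Markov chain on $[k]$ with an arbitrary initial distribution $\pi$. It makes \emph{silent} transitions $i\to j\ne i$ at rate $(Q_0)_{ij}$, and transitions $i\to j$ with \emph{mark} $a\in[m]$ at rate $(Q_a)_{ij}$. The diagonal of $Q_0$ makes the rows of $Q_0+\sum_aQ_a$ sum to zero. The marked transitions are the \emph{events}. As usual $Q_0$ is nonsingular, which means that another event always occurs.

A \emph{record} $x=(t_i,a_i)_{i\le N}$ lists the gaps preceding the first $N$ events and their marks. Its law $P$ has density
\[
\pi^\top e^{t_1Q_0}Q_{a_1}\cdots e^{t_NQ_0}Q_{a_N}\one .
\]
The learner knows an interval $[\lambda_{\min},\lambda_{\max}]$ containing all nonzero rates, with $R=\lambda_{\max}/\lambda_{\min}\ge16$. We write $R=\infty$ if it knows none. Given $n$ independent records, it must output a distribution within TV distance $\alpha$ of $P$ with probability at least $2/3$.

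\subsection{Discrete Hypotheses}

Fix absolute integers $C_1,\dots,C_4$, each sufficiently large given the previous ones, and set
\begin{gather*}
d=k+k^2(m+1),\qquad \tau=(\alpha/d)^{C_1},\qquad H=\lceil C_2k\log(Nd/\alpha)\rceil,\qquad W=12d^{C_3d}H,\\
T=N2^W,\qquad L=C_4\log\lceil Td/\alpha\rceil,\qquad \Lambda=dL,\qquad \ell=\lceil\Lambda^3\rceil,\qquad K=4\ell^2 .
\end{gather*}
For fixed $k$ and $m$, the numbers $H,W,L,\Lambda$ are all $\Theta(\log(N/\alpha))$. Our bounds are expressed through
\[
\Gamma=k^4d^2\log\Lambda\le\poly(k,m)\log\log(N/\alpha).
\]

Consider the alphabet $[m]\cup\{\circ\}$, where $\circ$ is a \emph{blank}. An HMM $\theta$ consists of an initial distribution $\pi$ and nonnegative $k\times k$ matrices $A_a$, one for each letter, whose sum is stochastic. For a word $w$, let $A_w(\theta)$ be the product of the matrices of its letters. The output of $\theta$ begins with $w$ with probability $\pi^\top A_w\one$.

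Let $\Theta$ be the set of HMMs whose $d$ parameters are positive integer multiples of $e^{-L}$, so $|\Theta|\le e^\Lambda$. We identify $\theta\in\Theta$ with the vector in $\R^d$ of the \emph{logarithms} of its parameters. We also use two formal letters, with $A_\triangleright=\one\pi^\top$ and $A_\triangleleft=\one\one^\top$. Every entry of $A_{\triangleright w\triangleleft}$ equals $\pi^\top A_w\one$.

\begin{definition}[Rulers and hypotheses]
\emph{Octave} $j\in\mathbb Z$ is the interval $[2^j,2^{j+1})$. A \emph{ruler} $\psi$ is an injection into $\{0,\dots,W-1\}$ that is defined on at most $k$ disjoint intervals of integers and is a translation on each. It cuts each octave $j$ in its domain into $2^{\psi(j)}$ equal \emph{slots}, giving the slot that contains $t$ the number $g(t)=\lfloor t2^{\psi(j)-j}\rfloor$. Distinct slots have distinct numbers in $[1,2^W)$. Put $g(t)=0$ outside the domain. The word $\psi(x)$ is obtained from a record $x$ by replacing each event $(t,a)$ with the \emph{block} $\circ^{g(t)}a$.

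A \emph{hypothesis} $h=(\psi,\theta)$, with $\theta\in\Theta$, is the following distribution. Run $\theta$ until it has emitted $N$ marks, and replace each block $\circ^ga$ with an event of mark $a$ whose gap is uniform in slot $g$. If some $g$ is not a slot number, output a dummy record $\perp$. The countable set of hypotheses is denoted by $\cH$.
\end{definition}

If all gaps of $x$ lie in the domain of $\psi$, the density of $h$ is
\begin{equation}\label{eq:density}
f_h(x)=\pi^\top A_{\psi(x)}(\theta)\one\Big/\prod_{i\le N}|\text{slot }g(t_i)| .
\end{equation}
At other records $x\ne\perp$ it is zero. We let $f_h(\perp)$ be the mass of $\perp$.

\begin{lemma}[Scale compression]\label{lem:compress}
Every MAP $P$, with arbitrary rates, is within TV distance $\tau$ of some $h^*=(\psi^*,\theta^*)\in\cH$. If $R<\infty$, there is a set $\cH_R\subset\cH$ with $\log|\cH_R|=O(d(H+\log\log R))$ that comes within $2\tau$ of every MAP with rates in the known interval.
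\end{lemma}

The proof is in Appendix~\ref{app:compress}.

\section{Pure Differentially Private Algorithm for Learning Arrival Processes}\label{sec:pure}

\subsection{Log-Likelihoods Have Low Degree}

A function on $B\subset\R^d$ has \emph{degree $D$ with error $\eta$} if it is within $\eta$ on $B$ of a polynomial of total degree at most $D$. A word $w$ is \emph{$(D,\eta)$-simple} on $B\subset\Theta$ if this holds for all the functions $\theta\mapsto\log A_w(\theta)_{ij}$. Single letters are $(1,0)$-simple.

A \emph{source} is a chain on $[k]$ that makes $N$ steps and emits a block $\circ^ga$ with $g<2^W$ at each step. Given the past, the joint law of the block and the next state depends only on the current state. For any MAP $P$ and any ruler $\psi$, the word $\psi(x)$ with $x\sim P$ is the output of a source. A \emph{segment} is a concatenation of consecutive blocks.

\begin{theorem}\label{thm:structure}
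For every source there is a partition of $\Theta$ into $e^{O(\Gamma)}$ cells with the following property. Except with probability $e^{-\ell/20}$ over the output $w$, the word $\triangleright w\triangleleft$, all segments of $w$ and all strings of blanks in $w$ are $(D_*,\eta_*)$-simple on every cell. Here $D_*=\Lambda^{O(k^2)}$ and $\eta_*=e^{-\Lambda^2/2}$.
\end{theorem}

The proof is in Appendix~\ref{app:structure}. The partition depends on the source and is used only in the analysis.

\subsection{Learning by Minimum Distance}

For $h',h''\in\cH$, let $\phi_{h',h''}$ be $\tau^{-1}\log(f_{h'}/f_{h''})$ clipped to $[0,1]$, with value $0$ where $f_{h'}=0$. Define
\[
\err_X(h)=\sup_{h',h''\in\cH}\big|h\phi_{h',h''}-\hat P_X\phi_{h',h''}\big| .
\]
One record changes $\err_X(h)$ by at most $1/|X|$.

\begin{lemma}\label{lem:err}
Let $P$ be a MAP with arbitrary rates, $n\ge C\Gamma/\alpha^2$ and $X\sim P^n$. With probability at least $0.99$, all $h\in\cH$ satisfy $|\err_X(h)-\TV(h,P)|\le\alpha/8$.
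\end{lemma}

\begin{proof}
Let $\Delta=\sup_\phi|P\phi-\hat P_X\phi|$ over the tests above. Clearly $\err_X(h)\le\TV(h,P)+\Delta$. The test $\phi=\phi_{h,h^*}$ differs from the indicator of $\{f_h>f_{h^*}\}$ only where $0<f_h-f_{h^*}\le\tau f_h$. Hence $h\phi-h^*\phi\ge\TV(h,h^*)-\tau$, and $\err_X(h)\ge\TV(h,P)-3\tau-\Delta$. It remains to bound $\Delta$.

The domain $S$ of $\psi^*$ has at most $W$ octaves, so rulers have at most $(W^3+1)^k$ restrictions to $S$. Each restriction turns $P$ into a source, to which we apply Theorem~\ref{thm:structure}. Let $\mathcal T$ be the set of records that have all gaps in $S$ and satisfy all these conclusions. Then $P(\mathcal T)\ge1-2\tau$.

Fix the restrictions and the cells of $h'$ and $h''$; there are $e^{O(\Gamma)}$ choices. By \eqref{eq:density}, for each $x\in\mathcal T$ the value $\phi_{h',h''}(x)$ is within $2\eta_*/\tau\le\tau$ of the clipping of a polynomial $p_x(\theta',\theta'')$ of degree at most $D_*$. (If a density vanishes at $x$, the polynomial is constant.) That clipping equals $\int_0^1\one[p_x(\theta',\theta'')>y]\,dy$.

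By Fact~\ref{fact:signs}, the sets $\{x\in\mathcal T:p_x(\theta',\theta'')>y\}$, over all choices, cut out at most $e^{O(\Gamma)}(CvD_*)^{2d+1}$ subsets of any $v$ points. So their VC dimension is $O(\Gamma)$. Fact~\ref{fact:vc} gives $\E\Delta=O(\sqrt{\Gamma/n}+\tau)$, and Markov's inequality finishes the proof.
\end{proof}

\begin{algorithm}[ht]
\caption{Pure DP learning of a MAP}\label{alg:pure}
\begin{algorithmic}
\State \textbf{Input:} $n$ records $X$, bounds $\lambda_{\min},\lambda_{\max}$, and $\alpha,\epsilon$.
\State \Return $h\in\cH_R$ drawn with probability proportional to $\exp(-\epsilon n\,\err_X(h)/2)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pure}
For $R<\infty$, Algorithm~\ref{alg:pure} is $\epsilon$-DP and learns to error $\alpha$ from
\[
n=O\Big(\frac{\Gamma}{\alpha^2}+\frac{d\,(k\log(Nd/\alpha)+\log\log R)}{\alpha\epsilon}\Big)\quad\text{records.}
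\]
\end{theorem}

\begin{proof}
Privacy is Fact~\ref{fact:em}. With probability at least $0.99$, the output minimizes $\err_X$ over $\cH_R$ to within $\alpha/2$. On the event of Lemma~\ref{lem:err}, its distance from $P$ is then at most $2\tau+\alpha/4+\alpha/2\le\alpha$.
\end{proof}

\section{Applications to Pareto Gaps and Hidden Markov Models}\label{sec:apps}

Processing each record separately before running a private algorithm preserves privacy. Suppose that we observe $\chi(t)$ in place of each gap $t$, for a known increasing bijection $\chi$ onto an interval. The choice $\chi(t)=e^t$ turns exponential gaps into Pareto gaps of scale $1$, and $\chi(t)=t^c$ turns them into Weibull gaps. Inverting $\chi$ preserves TV distance, so all our upper and lower bounds hold for these processes too.

An HMM with $k$ states and $m$ letters becomes a MAP without silent transitions if we attach independent $\mathrm{Exp}(1)$ gaps to its letters. The learner can do this itself and discard the gaps from its answer. Thus Theorem~\ref{thm:approx} and Corollary~\ref{cor:public} below also apply to arbitrary HMMs observed for $N$ steps.

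\section{Lower Bounds for Learning Arrival Processes}\label{sec:lower}

In this section $k\ge5$, $m\ge4$, $\alpha\le1/130$, $R\ge N^2$, and $N$ exceeds an absolute constant. We rescale time freely. The first bound is a packing argument based on group privacy, as in \cite{KV,MS}.

\begin{lemma}\label{lem:lowpriv}
If $\delta\le\epsilon/16$, every $(\epsilon,\delta)$-DP learner needs
$n=\Omega\big(\min\{\log N+\log\log R,\log(\epsilon/\delta)\}/(\alpha\epsilon)\big)$.
\end{lemma}

\begin{proof}
We use two families of one-state MAPs at pairwise TV distance above $1/2$. The first consists of $\Omega(\log R)$ Poisson processes whose rates grow by factors of $16$; already their first gaps are this far apart. If $R=\infty$, this family can be arbitrarily large. The second consists of $\Omega(\sqrt N)$ processes with independent binary marks, whose probabilities lie in $[1/3,2/3]$ and are spaced $C/\sqrt N$ apart. Let $P'_1,\dots,P'_M$ be the larger family, so $M\ge16$.

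Fix an admissible one-state MAP $P_0$ and put $P_i=(1-4\alpha)P_0+4\alpha P'_i$. These are two-state MAPs at pairwise distance above $2\alpha$, so the sets $O_i$ of correct outputs are disjoint. Some $O_i$ therefore has probability at most $1/M$ on input $P_0^n$. Samples from $P_i^n$ and $P_0^n$ can be coupled to differ in at most $24\alpha n$ records with probability at least $5/6$. By group privacy,
\[
2/3\le1/6+e^{24\alpha\epsilon n}(1/M+\delta/\epsilon),
\]
which rearranges to the claim.
\end{proof}

\begin{lemma}\label{lem:lowstat}
Every learner, private or not, needs $n=\Omega(\log\log N/\alpha^2)$.
\end{lemma}

\begin{proof}
Let $M=\lfloor\log_{16}(N/64)\rfloor$ and $q=1/(1+16^M)$. We define a MAP with a parameter $\nu$. Its states are \emph{armed} (the initial state), \emph{idle}, $+1$, $-1$ and \emph{done}.
\begin{itemize}
\item Armed turns silently into idle at rate $\nu$.
\item Outside done, each of the marks $\sigma=\pm1$ occurs at rate $(1-q)/2$. It sends idle to armed and armed to state $\sigma$, and it leaves the states $\pm1$ unchanged.
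\item Outside done, two \emph{end marks} occur at rates $q(1\pm65\alpha s)/2$ and lead to done. Here $s$ is the current state if that is $\pm1$, and $s=0$ otherwise.
\item Done emits the mark $+1$ at rate $1$ forever.
\end{itemize}
We use $\nu_i=16^i-1$ for $1\le i\le M$. All nonzero rates lie in $[q/4,16^M]$, an interval of ratio at most $N^2$.

Let $Z$ be the infinite event stream with the two end marks identified. Its law does not depend on $\nu$. Let $I$ be the index of the end event, and $e_j=e^{-\nu t_j}$. Given $Z$, the mean of $s$ at the end event is
\[
F_\nu=\sum_{j<I}\sigma_je_j\prod_{j'<j}(1-e_{j'}).
\]
The signs $\sigma_j$ are independent and uniform. Put $b(\nu)=\E e^{-\nu t_1}=1/(1+\nu)$. Summing a geometric series gives
\[
\E F_\nu F_{\nu'}=\frac{b(\nu+\nu')}{16^{-M}+b(\nu)+b(\nu')-b(\nu+\nu')} .
\]
Since $b(\nu_i)=16^{-i}$ and $b(2\nu)\ge b(\nu)/2$, this is at least $1/5$ for $\nu=\nu'=\nu_i$. It is at most $1/16$ for distinct $\nu_i,\nu_j$. As $|F_\nu|\le1$, it follows that $\E|F_{\nu_i}-F_{\nu_j}|\ge1/8$. Also $\Pr[I>N]\le1/(qN)\le1/32$. The TV distance between the two record laws is therefore
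\[
\tfrac{65\alpha}2\,\E\big[|F_{\nu_i}-F_{\nu_j}|\one_{I\le N}\big]\ge\tfrac{65\alpha}{32}>2\alpha .
\]
Given $Z$, the laws differ only in one bit, whose probability lies in $(1\pm65\alpha)/2\subset[1/4,3/4]$. So their KL divergence is $O(\alpha^2)$, and Fano's inequality gives $n=\Omega(\log M/\alpha^2)$.
\end{proof}

\section{Finding Initial Candidates Using Approximate Differential Privacy}\label{sec:approx}

For one exponential distribution, initialization means finding a short interval that contains the rate. The rates of a MAP need not be identifiable, so we look for a short list of hypotheses instead. Lemma~\ref{lem:lowstat} shows that a single good hypothesis costs $\log\log N$ records. A list costs much less.

Write $\disc_w(\theta,\theta')=\max_{i,j}|\log A_w(\theta)_{ij}-\log A_w(\theta')_{ij}|$. For an accuracy $\alpha'$, put
\[
\gamma=\frac{\alpha'}{12(2K+3)^k},\qquad n(\alpha')=\lceil Ck/\alpha'\rceil,\qquad M(\alpha')=\exp\big(C(\Gamma+d^2\log(1/\alpha'))\big).
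\]

\begin{algorithm}[ht]
\caption{$\textsc{List}(Y,\alpha')$, deterministic and not private}\label{alg:list}
\begin{algorithmic}
\State Let $S_Y$ be the set of octaves of the gaps in $Y$. If $\perp\in Y$ or $|S_Y|>W$, \Return $\emptyset$.
\For{each ruler $\psi$ whose domain contains $S_Y$ and whose intervals all meet $S_Y$}
\State $\mathcal W\gets$ the segments and strings of blanks occurring in the words $\psi(y)$, $y\in Y$.
\State $\Theta'\gets\{\theta\in\Theta: A_w(\theta)_{11}\ge e^{-\Lambda^2}\max_{\theta'\in\Theta}A_w(\theta')_{11}\text{ for all }w\in\mathcal W\}$.
\State Call $\theta,\theta'$ \emph{close} if $\disc_w(\theta,\theta')\le\gamma$ for all $w\in\mathcal W$ and all single letters $w$, including $\triangleright$.
\State Add $(\psi,\theta)$ to the list for each $\theta$ in a maximal subset of $\Theta'$ with no close pair.
\EndFor
\State \Return the list if it has at most $M(\alpha')$ members, and $\emptyset$ otherwise.
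\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:list}
Let $P$ be a MAP with arbitrary rates, $\sqrt\tau\le\alpha'\le1$ and $Y\sim P^{n(\alpha')}$. With probability at least $0.99$, $\textsc{List}(Y,\alpha')$ contains a hypothesis within TV distance $\alpha'$ of $P$.
\end{theorem}

The proof is in Appendix~\ref{app:list}. Using $\textsc{List}(Y,\alpha/4)$ in place of $\cH_R$ in Algorithm~\ref{alg:pure} gives the following.

\begin{corollary}\label{cor:public}
Given $O(k/\alpha)$ public records from $P$, a MAP with arbitrary rates can be learned under pure $\epsilon$-DP from $O\big(\Gamma/\alpha^2+(\Gamma+d^2\log(1/\alpha))/(\alpha\epsilon)\big)$ private records.
\end{corollary}

Without public data, we split the records into batches and let the batches agree on a synthetic dataset. That dataset has only $n_0=n(\alpha/4)$ records, so each batch needs only accuracy $\alpha_1=1/(400n_0)$. This is why the batch size does not depend on $N$. Let $M=M(\alpha_1)$, $b=\lceil C\epsilon^{-1}\log(M/(\epsilon\delta))\rceil$ and $n'=\lceil C(\Gamma/\alpha^2+b/\alpha)\rceil$.

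\begin{algorithm}[ht]
\caption{Approximate DP learning of a MAP with arbitrary rates}\label{alg:approx}
\begin{algorithmic}
\State \textbf{Input:} batches $X_1,\dots,X_b$ of $n(\alpha_1)$ records each, and a set $X$ of $n'$ further records.
\State Draw $(Y_h)_{h\in\cH}$ with $Y_h\sim h^{n_0}$ from the coupling of Fact~\ref{fact:couple}, independently of the data.
\State Let $c(Y)$ be the number of $i$ such that $Y=Y_h$ for some $h\in\textsc{List}(X_i,\alpha_1)$.
\State Give each pair $(Y,h)$ with $h\in\textsc{List}(Y,\alpha/4)$ the score
\[\max\big\{0,\ \min\{c(Y),\ n'(3\alpha/4-\err_X(h))\}\big\}.\]
\State Give a symbol \textsc{fail} the score $b/4$.
\State Draw \textsc{fail} or a pair of positive score, with probability proportional to $e^{\epsilon\cdot\mathrm{score}/2}$.
\State \Return the hypothesis of the pair, or \textsc{fail}.
\end{algorithmic}
\end{algorithm}

The last draw is the sparse selection mechanism of \cite{GKM20}. We include its analysis.

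\begin{lemma}[Privacy of Algorithm~\ref{alg:approx}]
For $\delta>0$, Algorithm~\ref{alg:approx} is $(\epsilon,\delta)$-DP.
\end{lemma}

\begin{proof}
Fix the coupling and two neighboring inputs. Each score differs by at most $1$ between them, and on each input at most $bM^2$ pairs have positive score. Let $\mathcal U$ consist of \textsc{fail} and the pairs with positive score on either input. The two exponential mechanisms on $\mathcal U$ have probabilities within a factor $e^\epsilon$ of each other.

On each input, the actual draw is that mechanism conditioned on avoiding score zero. The excluded event has probability at most $bM^2e^{-\epsilon b/8}\le\delta/4$. So the privacy inequality holds with additive term $(1+e^\epsilon)\delta/4\le\delta$.
\end{proof}

\begin{lemma}[Utility of Algorithm~\ref{alg:approx}]
For every MAP $P$, the output is within TV distance $\alpha$ of $P$ with probability at least $0.9$.
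\end{lemma}

\begin{proof}
Let $Y^*=Y_{h^*}$. Its law is within $n_0\tau\le0.01$ of $P^{n_0}$. By Theorem~\ref{thm:list}, except with probability $0.02$, some $h\in\textsc{List}(Y^*,\alpha/4)$ has $\TV(h,P)\le\alpha/4$.

By the same theorem and Fact~\ref{fact:couple}, a given batch fails to count towards $c(Y^*)$ with probability at most $0.01+2n_0(\alpha_1+\tau)\le0.02$. By Markov's inequality, $c(Y^*)\ge b/2$ except with probability $0.04$.

Suppose that these events and that of Lemma~\ref{lem:err} hold. Then $(Y^*,h)$ has score at least $b/2$, so \textsc{fail} has probability at most $e^{-\epsilon b/8}\le0.01$. Every pair of positive score has $\err_X<3\alpha/4$, so its hypothesis is within $\alpha$ of $P$.
\end{proof}

The algorithm uses $b\,n(\alpha_1)+n'$ records, and $n(\alpha_1)=O(k^2/\alpha)$. This proves the following.

\begin{theorem}\label{thm:approx}
For $\delta>0$, MAPs with arbitrary rates can be learned to error $\alpha$ under $(\epsilon,\delta)$-DP from
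\[
n=O\Big(\frac{\Gamma}{\alpha^2}+\frac{k^2}{\alpha\epsilon}\Big(\Gamma+d^2\log\frac k\alpha+\log\frac1{\epsilon\delta}\Big)\Big)\quad\text{records.}
\]
\end{theorem}

\begin{theorem}[Tight bound]\label{thm:main}
Fix $k\ge5$ and $m\ge4$. Let $\alpha\le1/130$, $N\ge\max\{C,1/\alpha\}$, $N^2\le R\le\infty$, $\epsilon\le1$ and $0\le\delta\le\alpha\epsilon^2/\log N$. The number of records needed to learn MAPs to error $\alpha$ under $(\epsilon,\delta)$-DP is
\[
\Theta_{k,m}\Big(\frac{\log\log N}{\alpha^2}+\frac{\min\{\log N+\log\log R,\ \log(1/\delta)\}}{\alpha\epsilon}\Big).
\]
For $R=\infty$ and $\delta=0$, this means that no finite number suffices.
\end{theorem}

\begin{proof}
Here $\Gamma=O_{k,m}(\log\log N)$, and each of $\log\log N$, $\log(1/\alpha)$ and $\log(1/\epsilon)$ is at most $\log(1/\delta)$. The upper bound is the better of Theorems~\ref{thm:pure} and~\ref{thm:approx}. The lower bound follows from Lemmas~\ref{lem:lowpriv} and~\ref{lem:lowstat}, because $\log(\epsilon/\delta)\ge\frac12\log(1/\delta)$.
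\end{proof}

\section{Conclusion}

For arrival processes of fixed size, the range of the rates matters only because of privacy. In the regime of Theorem~\ref{thm:main}, pure DP pays $\log\log R$ for the range and $\log N$ for the length, and approximate DP replaces both by $\log(1/\delta)$. The optimal dependence on $k$ and $m$ remains open. So does the sharp rate for data that are only close to a MAP, since Algorithm~\ref{alg:list} relies on every record it sees.

\appendix

\section{Proof of Scale Compression}\label{app:compress}

Let $q$ be the vector of rates. A \emph{forest} is a set $F$ of transitions of positive rate, at most one leaving each state, whose silent transitions contain no cycle. Write $q^F$ for the product of its rates, and let $\mathcal F(q)$ be the distribution on forests proportional to $q^F$. We use three classical results.
\begin{itemize}
\item The eigenvalues $\lambda$ of $-Q_0$ satisfy $|\arg\lambda|\le\pi/2-\pi/k$ \cite{DD,Kellogg}.
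\item We have $\det(wI-Q_0)=\sum_Fq^Fw^{k-|F|}$. Entry $(i,j)$ of $\mathrm{adj}(wI-Q_0)Q_a$ is the same sum, restricted to the forests in which the silent path from $i$ ends with a transition of mark $a$ into $j$ \cite{Chaiken}.
\item If an integer system $Av\le b$ in at most $d$ variables has an integer solution, it has one with entries bounded by $d+1$ times the largest absolute subdeterminant of $[A\ b]$ \cite[Theorem 17.1]{Schrijver}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
\emph{Forests control the density.} Let $E(q)$ be a fixed entry of $e^{Q_0}Q_a$. The corresponding entry of $te^{tQ_0}Q_a$ is $E(tq)$. These numbers form the density, with respect to $dt/t$, of the \emph{one-step kernel}, that is, the law of the gap, mark and next state given the current state.

Let $\mathcal C$ consist of the rays $\arg w=\pm(\pi/2+\pi/(2k))$, $|w|\ge1$, joined by the unit arc through $1$. The resolvent formula gives
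\[
E(q)=\frac1{2\pi\mathrm i}\int_{\mathcal C}e^w\,\frac{p_1(w)}{p(w)}\,dw,\qquad p(w)=\sum_F\mathcal F(q)_F\,w^{k-|F|}=\prod_\lambda\frac{w+\lambda}{1+\lambda},
\]
where $p_1$ is a subsum of $p$. On $\mathcal C$, the eigenvalue bound gives $|w+\lambda|\ge(|w|+|\lambda|)/(2k)$, so $|p|\ge(2k)^{-k}$. Also $|p|,|p_1|\le|w|^k$, and $\int_{\mathcal C}|e^w||w|^{2k}|dw|\le k^{O(k)}$. Hence, for rate vectors with the same support,
\begin{equation}\label{eq:lip}
|E(q)-E(q')|\le k^{O(k)}\|\mathcal F(q)-\mathcal F(q')\|_1 .
\end{equation}
If forests of a single size have mass $1-\eta$, then $p_1=cp+O(\eta|w|^k)$ on $\mathcal C$ for a constant $c\in[0,1]$. Since $\int_{\mathcal C}e^wdw=0$, this gives $E(q)\le k^{O(k)}\eta$.

\emph{There are at most $k$ scales.} Under $\mathcal F(2^sq)$, size $j$ has mass proportional to $2^{js}\sum_{|F|=j}q^F$. The base-$2$ logarithms of these weights are lines in $s$ with distinct integer slopes in $[0,k]$. Their upper envelope has at most $k$ breakpoints. At distance $x$ from all breakpoints, one size has mass at least $1-k2^{-x}$.

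Let $S$ be the set of integers within $H$ of a breakpoint. From any state, the next gap falls outside the octaves in $S$ with probability at most $d^{O(k)}2^{-H}$. The set $S$ has at most $3kH$ elements and consists of at most $k$ maximal intervals. Call their left endpoints $c_i$.

\emph{Moving the scales together.} Write each nonzero rate as $q_e=2^{n_e}\varphi_e$, with $n_e\in\mathbb Z$ and $\varphi_e\in[1,2)$. Let $v$ be the vector of all $n_e$ and $c_i$; it has at most $d$ entries. Put $H'=10k^2H$. For every integer vector $z$ with $\|z\|_\infty\le k$, impose on $v'$ the constraint
\[
\langle z,v'\rangle=\langle z,v\rangle\ \text{ if }|\langle z,v\rangle|\le H',\qquad \langle z,v'\rangle\le-H'\ \text{ if }\langle z,v\rangle<-H' .
\]
The system has the integer solution $v$. So it has an integer solution $v'=(n'_e,c'_i)$ with entries bounded by $d^{O(d)}H$. Put $q'_e=2^{n'_e}\varphi_e$. For a gap $t$ in the $i$th interval of $S$, put $t'=2^{c'_i-c_i}t$. The constraints on $c'_i-c'_j$ keep the translated intervals disjoint.

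Let $F_0$ maximize $(tq)^{F}$. For each forest $F$ there is a $z$ as above with
\[
\log_2\frac{(tq)^F}{(tq)^{F_0}}=\langle z,v\rangle+\varrho,\qquad \log_2\frac{(t'q')^F}{(t'q')^{F_0}}=\langle z,v'\rangle+\varrho .
\]
The common remainder $\varrho$ comes from the $\varphi_e$ and from $t/2^{c_i}$, and $|\varrho|\le4k^2H$. The choice of $F_0$ excludes $\langle z,v\rangle>H'$. So the two ratios are either equal or both at most $2^{-6k^2H}$. There are at most $(d+1)^k$ forests, whence $\|\mathcal F(tq)-\mathcal F(t'q')\|_1\le2^{-H}$. By \eqref{eq:lip}, the one-step kernel of $q$ is within $d^{O(k)}H2^{-H}$ in $L_1$ of the kernel of $q'$ restricted to the translated intervals and rescaled.

\emph{Discretizing.} Let $W_0=W/12$. The rates $q'$ are at most $2^{W_0}$, and the gaps $t'$ lie in $[2^{-W_0},2^{W_0}]$. Put
\[
\Delta=2^{-10W_0},\qquad A_\circ=I+\Delta Q'_0,\qquad A_a=\Delta Q'_a,\qquad \psi^*(j)=j-c_i+c'_i+10W_0,
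\]
where $j$ lies in the $i$th interval. These define an HMM and a ruler with $g(t)=\lfloor t'/\Delta\rfloor$. In the maximum row sum norm, $\|A_\circ^{g(t)}-e^{t'Q'_0}\|\le t'\Delta\|Q'_0\|^2+\Delta\|Q'_0\|$. So discretizing adds $O(d^32^{5W_0}\Delta)\le2^{-H}$ to the one-step error. Over $N$ steps the total error is at most $Nd^{O(k)}H2^{-H}\le\tau/2$.

Finally, round the HMM to $\theta^*\in\Theta$, changing each of its probability vectors by at most $de^{-L}$ in TV distance. A hypothesis depends only on the first $T$ letters, so this costs at most $(T+1)de^{-L}\le\tau/2$.

\emph{Bounded rates.} Round each nonzero rate down to a number $\lambda_{\min}(1+2^{-H})^i$, and round $\pi$ to a distribution with entries in $2^{-H}\mathbb Z$. For every $t$ this changes $\mathcal F(tq)$ by $O(k2^{-H})$. By \eqref{eq:lip} on $S$ and the bound outside $S$, it changes $P$ by at most $\tau$. Let $\cH_R$ contain a hypothesis $h^*$ for each of the $(2^H\log R)^{O(d)}$ rounded MAPs.
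\end{proof}

\section{Proof of the Polynomial Approximation}\label{app:structure}

\subsection{Two Lemmas on Polynomials}

\begin{lemma}\label{lem:partition}
Let $B\subset\R^d$ be finite, $D\ge1$ and $0<\omega<1$. There is a partition of $B$ into $(2D/\omega)^{O(d^2)}$ cells such that every polynomial $p$ of degree at most $D$ varies by at most $\omega\max_B|p|$ on each cell.
\end{lemma}

\begin{proof}
The restrictions of these polynomials to $B$ form a space of dimension $M\le(D+1)^d$. Choose $\theta_1,\dots,\theta_M\in B$ to maximize the absolute determinant of the evaluation matrix of a basis. By Cramer's rule there are polynomials $p_i$ of degree at most $D$ such that $|p_i|\le1$ and $p=\sum_ip(\theta_i)p_i$ on $B$, for every $p$. Partition $B$ by the signs of $p_i-j\omega/M$, over all $i$ and all integers $|j|\le M/\omega+1$. Each $p_i$ varies by at most $\omega/M$ on a cell, and Fact~\ref{fact:signs} bounds the number of cells.
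\end{proof}

\begin{lemma}\label{lem:taylor}
Let $F$ be holomorphic with $|F|\le1$ on a polydisc $\{\|z\|_\infty<\omega\}$ of any dimension, and real at real points. Suppose each $z_i(\theta)$ has degree $D$ with error $\eta\le\omega/4$ on $B$, and $|z_i|\le\omega/4$ on $B$. Then for every integer $p\ge1$, $F(z(\theta))$ has degree $pD$ with error $2^{-p}+2\eta/\omega$.
\end{lemma}

\begin{proof}
Apply Cauchy's estimates on complex lines. On the polydisc of radius $\omega/2$, they show that $F$ is $(2/\omega)$-Lipschitz in $\|\cdot\|_\infty$ and within $2^{-p}$ of its Taylor polynomial of total degree $p$. Substitute the approximating polynomials for the $z_i$.
\end{proof}

\subsection{Long Products}

Let $\|\cdot\|$ be the maximum absolute row sum, and define
\[
\|M\|_{(r)}=\max_{|I|=r}\sum_{|J|=r}|\det M[I,J]|,\qquad \kappa_r(M)=\|M\|_{(r)}/\|M\|^r\le1,\qquad\kappa_{k+1}=0 .
\]
By the Cauchy--Binet formula, $\|\cdot\|_{(r)}$ is submultiplicative.

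For $\theta\in\Theta$, all letter matrices have entries in $[e^{-L},1]$. So for a nonempty word $w$, any two rows of $A_w$ agree entrywise up to a factor $e^L$, and so do any two columns. In particular, $\|A_wA_{w'}\|\ge e^{-L}\|A_w\|\|A_{w'}\|$.

Call $w$ \emph{$r$-collapsing at $\theta$} if $\kappa_r(A_w(\theta))\le e^{-3kL}$. A word $w$ with $j$ disjoint $r$-collapsing subwords is a concatenation of at most $2j+1$ words that include them. Therefore
\begin{equation}\label{eq:collapse}
\kappa_r(A_w)\le e^{2jkL}e^{-3jkL}=e^{-jkL}.
\end{equation}

A \emph{window} of a sequence of words is a concatenation of consecutive terms. We use the following \emph{cutting rule}. If a sequence has at most $K$ disjoint windows in a set $\cE$, it splits into at most $K$ single terms and $K+1$ intervals with no window in $\cE$. To see this, repeatedly take the shortest prefix containing such a window and split off its last term.

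The next lemma is the main step. It says that a product of matrices of rank about $r$ has low degree, however many factors it has, if it rarely loses further rank.

\begin{lemma}\label{lem:key}
Let $B\subset\Theta$, $D\ge1$ and $e^{-\Lambda^2}\le\eta\le e^{-\Lambda^2/2}$. There is a partition of $B$ into $(D\Lambda)^{O(d^2)}$ cells, depending only on $B$ and $D$, with the following property. Let $1\le r\le k$, and let $w_1,\dots,w_n$, with $n\le T$, be nonempty words that are $(D,\eta)$-simple on $B$. Suppose that for every $\theta\in B$,
\begin{enumerate}
\item[(a)] $\kappa_{r+1}(A_{w_t}(\theta))\le e^{-\ell}$ for all $t$, and
\item[(b)] the sequence has at most $K$ disjoint windows that are $r$-collapsing at $\theta$.
\end{enumerate}
Then $w_1\cdots w_n$ is $(\Lambda^5D,e^L\eta)$-simple on every cell. In particular, taking $r=k$, this holds without (a) and (b) if $n\le K$.
\end{lemma}

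\begin{proof}
Put $p=\lceil2\Lambda^2\rceil$ and $\omega=\Lambda^{-C}$, where $C$ does not depend on $C_4$. Apply Lemma~\ref{lem:partition} to $B$ with degree $D$ and ratio $\omega/(40L)$. Apply it again to each resulting cell $B'$, with degree $pD$ and ratio $\omega^2$. Fix a final cell $B''\subset B'$, a point $\theta_0\in B''$ and an entry $(i,j)$. Write $M_t=A_{w_t}$.

\emph{Step 1: normalization.} Define scalars $c_t$ and matrices $\xi_t$ by
\[
c_t(\theta)=\frac{M_t(\theta)_{11}}{M_t(\theta_0)_{11}},\qquad M_t(\theta)=c_t(\theta)\,M_t(\theta_0)\odot e^{\xi_t(\theta)},
\]
where the product $\odot$ and the exponential are entrywise. The entries of $\xi_t$ vanish at $\theta_0$, are bounded by $4L$, and have degree $D$ with error $2\eta$. Hence they are bounded by $\omega/4$ on $B'$.

For $0\le t<n$, let $\beta_t$ be column $j$ of $M_{t+1}(\theta_0)\cdots M_n(\theta_0)$. For $1\le t<n$, the matrix $S_t=\diag(\beta_{t-1})^{-1}M_t(\theta_0)\diag(\beta_t)$ is stochastic, with entries at least $e^{-3L}$. Put $S_t(\xi)=S_t\odot e^{\xi_t}$. Then
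\begin{equation}\label{eq:gauge}
(M_1\cdots M_n)(\theta)_{ij}=\beta_0(i)\prod_{t\le n}c_t(\theta)\cdot\big(S_1(\xi)\cdots S_{n-1}(\xi)\,e^{\xi_n}\big)_{ij},\qquad\xi=\xi(\theta).
\end{equation}
The entries of each $\beta_t$ agree up to a factor $e^L$. So passing from the $M_t$ to the $S_t$ changes $\kappa_r$ and $\kappa_{r+1}$ of any window by a factor of at most $e^{2kL}$.

\emph{Step 2: quiet intervals.} Apply the cutting rule to the indices $1,\dots,n-1$, using (b) at $\theta_0$. Let $[s,s']$ be a resulting interval, so $\|S_s\cdots S_{s'}\|_{(r)}\ge e^{-5kL}$. Start $r$ independent walkers in distinct states and move them by $S_{t+1},\dots,S_{s'}$. Let $v_t$ be the probability that no two ever meet, maximized over the starting set. Then $v_t$ is nondecreasing and $v_{s'}=1$. Expanding by Cauchy--Binet and bounding determinants by permanents gives $v_{s-1}\ge e^{-5kL}$.

Thus the numbers $\rho_t=\log(v_t/v_{t-1})\ge0$ sum to at most $5kL$ on $[s,s']$. Cutting further, we split $1,\dots,n-1$ into $\Lambda^{O(1)}$ \emph{pieces}. Each is a single index or a \emph{quiet} interval, on which $\sum\rho_t\le10^{-6}k^{-5}$. The number of pieces does not depend on $\omega$.

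\emph{Step 3: a nearly diagonal form.} Fix a quiet interval and renumber its indices $1,\dots,z$. Let $I_t$ be a starting set attaining $v_{t-1}$. Walkers from $I_t$ meet at step $t$ with probability at most $1-v_{t-1}/v_t\le\rho_t$. Likewise, they meet at step $t$ or $t+1$ with probability at most $\rho_t+\rho_{t+1}$.

Let $J_t$ list the position of a largest entry in each row of $S_t[I_t,:]$. The matrix $Z_t=S_t[I_t,J_t]$ has diagonal entries at least $1/k$. The meeting bound then shows that its other entries are at most $k\rho_t$; in particular the positions are distinct. For \emph{complex} $\xi$ with $\|\xi\|_\infty\le1/2$, a Neumann series gives $\|Z_t(\xi)^{-1}\|\le4k$, with absolute off-diagonal row sums at most $16k^4\rho_t$. Define
\[
U_t=S_t(\xi)[:,J_t]\,Z_t(\xi)^{-1},\qquad V_t=S_t(\xi)[I_t,:],\qquad \hat S_t=U_tV_t,\qquad G_t=V_tU_{t+1}.
\]
Then $\|U_t\|\le8k$, $\|V_t\|\le2$ and $\hat S_t[I_t,:]=V_t$. Up to sign, each nonzero entry of $S_t(\xi)-\hat S_t$ is an $(r+1)$-minor of $S_t(\xi)$ divided by $\det Z_t(\xi)$. Since $|\det Z_t(\xi)|\ge(4k)^{-k}$, assumption (a) gives
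\begin{equation}\label{eq:hat}
\hat S_t=(1\pm e^{-\ell/2})\,S_t(\xi)\quad\text{entrywise, for }\xi=\xi(\theta),\ \theta\in B' .
\end{equation}
In particular, $\hat S_t$ is positive at these points.

At $\xi=0$ the rows of $\hat S_{t+1}$ sum to at least $1/2$, so those of $S_{t+1}[:,J_{t+1}]$ sum to at least $1/(8k)$. Hence each row of $(S_tS_{t+1})[I_t,J_{t+1}]$ has an entry of at least $1/(8k^2)$. Two entries in one column have product at most $\rho_t+\rho_{t+1}$, so these large entries lie in distinct columns. Reorder $I_{t+1}$ and $J_{t+1}$ together, for $t=1,2,\dots$ in turn, to put them on the diagonal. The other entries are then at most $8k^2(\rho_t+\rho_{t+1})$.

Combining this with the bounds on $Z_{t+1}(\xi)^{-1}$, we get for all $\|\xi\|_\infty\le1/2$ and $a\in[r]$
\begin{equation}\label{eq:offdiag}
\sum_{b\ne a}\big(|V_t|\,|U_{t+1}|\big)_{ab}\le\sigma_t:=200k^4(\rho_t+\rho_{t+1}),\qquad\sum_t\sigma_t\le\frac1{2500k},
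\end{equation}
where absolute values are entrywise. At $\xi=0$ we have $G_t\one=V_t\hat S_{t+1}\one$, so $G_t(0)_{aa}=1\pm(\sigma_t+e^{-\ell/2})$. Any product of these numbers over a range of $t$ lies in $[0.99,1.01]$.

Since $\|G_t\|\le16k$, the Schwarz lemma shows that
\[
g_{t,a}(\xi)=\log\big(G_t(\xi)_{aa}/G_t(0)_{aa}\big)
\]
is holomorphic and bounded by $1/20$ for $\|\xi\|_\infty\le\omega_1:=1/(2000k)$. Define the \emph{drifts} $y_{t,a}=\sum_{u\le t}(g_{u,a}-g_{u,1})$, with $y_{0,a}=0$.

\emph{Step 4: the drifts are bounded on $B'$.} Fix $\theta\in B'$ and $\xi=\xi(\theta)$. For $1\le s\le t\le z$, put $x_a=\sum_{u=s}^{t-1}g_{u,a}$ and
\[
\hat S=\hat S_s\cdots\hat S_t=U_sG_s\cdots G_{t-1}V_t .
\]
Since $|\det G_u|\le\prod_a((G_u)_{aa}+\sigma_u)$, we have $\|\hat S\|_{(r)}\le(32k)^re^{\sum_ax_a}$.

We claim that $\|\hat S\|\ge e^{x_a}/4$ for each $a$. Positivity is essential here. Put $\lambda_t=1/2$ and $\lambda_u=((G_u)_{aa}-32k\sigma_u)\lambda_{u+1}$, so that $\lambda_u\ge\lambda_{u+1}/2$. By backward induction we construct vectors $f_u$ with
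\[
0\le f_u\le\hat S_{u+1}\cdots\hat S_t\one,\qquad f_u\le16k\lambda_u\one,\qquad(V_uf_u)_a=\lambda_u .
\]
For $u=t$, take a multiple of $\one$. Given $f_{u+1}$, the vector $V_{u+1}f_{u+1}$ has entries in $[0,32k\lambda_{u+1}]$, and its $a$th entry is $\lambda_{u+1}$. Let $f$ be the entrywise minimum of $\hat S_{u+1}f_{u+1}$ and $16k\lambda_u\one$. Since $\lambda_{u+1}U_{u+1}[:,a]\le16k\lambda_u\one$, we have
\[
f\ \ge\ \lambda_{u+1}U_{u+1}[:,a]-32k\lambda_{u+1}\sum_{b\ne a}|U_{u+1}[:,b]| .
\]
By \eqref{eq:offdiag}, $(V_uf)_a\ge\lambda_u$, and scaling $f$ down gives $f_u$. The rows of $V_s$ are rows of $\hat S_s$, so $\|\hat S\|\ge\lambda_s\ge e^{x_a}/4$, as claimed.

It follows that $\kappa_r(\hat S)\le(128k)^r\exp(\min_ax_a-\max_ax_a)$. By \eqref{eq:hat} and the expansion of each minor into monomials,
\[
\kappa_r(S_s(\xi)\cdots S_t(\xi))\le2\kappa_r(\hat S)+e^{-\ell/4}.
\]
So $w_s\cdots w_t$ is $r$-collapsing at $\theta$ whenever $|y_{t-1,a}-y_{s-1,a}|\ge7kL$ for some $a$. A drift changes by at most $1/10$ in one step. If it exceeded $(K+1)(7kL+1)$ in absolute value, we could therefore choose $K+1$ disjoint collapsing windows greedily, contrary to (b). Hence $|y_{t,a}|\le\Lambda^{O(1)}$ on $B'$.

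\emph{Step 5: the polynomial.} By Lemma~\ref{lem:taylor}, each $g_{t,a}$ has degree $pD$ with error $O(\eta/\omega)$ on $B'$. So the drifts have degree $pD$ with error $O(T\eta/\omega)$. They vanish at $\theta_0$. Step 4 and the second partition now give $|y_{t,a}|\le\omega/4$ on $B''$.

Treat the $y_{t,a}$ as additional independent complex variables, and define
\[
(\tilde G_t)_{ab}=G_t(\xi)_{ab}\,e^{y_{t-1,a}-y_{t-1,b}-g_{t,b}(\xi)},\qquad F(\xi,y)=U_1\tilde G_1\cdots\tilde G_{z-1}\,\diag(e^{y_{z-1}})\,V_z .
\]
At the true values of the drifts, the product telescopes to
\[
\hat S_1\cdots\hat S_z=e^{\sum_{t<z}g_{t,1}}F(\xi,y).
\]
For every $(\xi,y)$ in the polydisc of radius $\omega_1$, the diagonal of $\tilde G_t$ equals that of $G_t(0)$, and its absolute off-diagonal row sums are at most $2\sigma_t$. Thus $\|F\|=O(k)$ there, regardless of $z$. By the Schwarz lemma and \eqref{eq:hat}, $F$ is within $O(k^2\omega)$ of a stochastic matrix on the polydisc of radius $\omega$.

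For a piece consisting of a single index $t$, put $F=S_t(\xi)$. Multiply the matrices $F$ of all pieces in order, followed by $e^{\xi_n}$, and let $\Phi$ be entry $(i,j)$ of the result. There are $\Lambda^{O(1)}$ pieces, so our choice of $\omega$ gives $|\Phi-1|\le1/2$ on the polydisc of radius $\omega$. Lemma~\ref{lem:taylor} therefore applies to $\log\Phi$. By \eqref{eq:gauge} and \eqref{eq:hat}, on $B''$ we have
\[
\log(M_1\cdots M_n)_{ij}=\log\beta_0(i)+\sum_t\log c_t+\sum_{\text{quiet intervals}}\ \sum_{t<z}g_{t,1}+\log\Phi\ \pm\ 2Te^{-\ell/2}.
\]
This has degree $p^2D\le\Lambda^5D$ with error $O(T\eta/\omega^2)\le e^L\eta$.
\end{proof}

\subsection{Runs of a Source}

Consider a source together with its hidden path. A segment has \emph{level $j$} if all states visited strictly inside it lie in $\{1,\dots,j\}$. Segments of level $0$ are single blocks, and every segment has level $k$.

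For $j\ge1$, a \emph{$j$-loop} is a segment of level $j-1$ that starts and ends in state $j$. A \emph{$j$-run} is a sequence of adjacent $j$-loops. Cutting at the visits to $j$ shows:
\begin{quote}
$(*)$ A segment of level $j$ either has level $j-1$, or consists of a segment of level $j-1$, a possibly empty $j$-run, and another segment of level $j-1$.
\end{quote}
Let $\mu_j$ be the law of the word of a $j$-loop, given that the chain started at $j$ begins with one. (It is arbitrary if this is impossible.) By the Markov property, the probability that a run of $s$ loops starts at a given step and lies in a given set is at most the $\mu_j^s$-measure of that set. We also call a blank a \emph{$0$-loop} and a string of blanks a \emph{$0$-run}, and we let $\mu_0$ be the point mass at $\circ$.

For a set $\cE$ of words, let $s_j(\cE)$ be the least power of two $s\ge1$ such that either $s>T$, or $s$ independent words from $\mu_j$ have a window in $\cE$ with probability at least $1/2$. Call an outcome of the source \emph{$\cE$-regular} if, for all $0\le j\le k$ and $s=s_j(\cE)$:
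\begin{enumerate}
\item[(i)] every $j$-run of at least $\ell s$ loops has at least $\ell/4$ disjoint windows in $\cE$;
\item[(ii)] every $j$-run of at most $2\ell s$ loops has at most $K$ disjoint windows in $\cE$.
\end{enumerate}

\begin{lemma}\label{lem:regular}
For each $\cE$, the outcome is $\cE$-regular except with probability $e^{-\ell/10}$.
\end{lemma}

\begin{proof}
First consider independent words from $\mu_j$. For (i) we may assume $s\le T$. Split $\ell s$ words into $\ell$ groups of $s$. By Hoeffding's inequality, fewer than $\ell/4$ groups contain a window in $\cE$ with probability at most $e^{-\ell/8}$.

Statement (ii) is trivial if $s=1$. Otherwise split $2\ell s$ words into $4\ell$ groups of $s/2$. Scan a group from the left, restarting whenever a window in $\cE$ is completed. This shows that the group has $\ell$ disjoint such windows with probability at most $2^{-\ell}$. At most $4\ell$ disjoint windows cross group boundaries. So the total exceeds $K=4\ell^2$ with probability at most $4\ell2^{-\ell}$.

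A union bound over $j$, the start of the run and its length completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $\cE_{\theta,r}$ be the set of words that are $r$-collapsing at $\theta$. Except with probability $ke^{\Lambda-\ell/10}\le e^{-\ell/20}$, the outcome is regular for all these sets. Partition $\Theta$ by the values $s_j(\cE_{\theta,r})$ for $0\le j\le k$ and $1\le r\le k$. This gives $\Lambda^{O(k^2)}$ cells. On a cell, denote the values by $s_{j,r}$, and put $s_{j,k+1}=1$. Since $\kappa_1=1$, we have $s_{j,1}>T$.

We refine this partition in rounds. Each round applies Lemma~\ref{lem:key} to every cell, starting from $(D,\eta)=(1,e^{-\Lambda^2})$. The refinements do not depend on the outcome. In each round, ``simple'' refers to the current $D$ and $\eta$. For $j=0,\dots,k$ in turn, suppose that all $j$-loops are simple, as is the case for $j=0$.
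\begin{itemize}
\item One round makes all $j$-runs of at most $2\ell=2\ell s_{j,k+1}$ loops simple, because $2\ell\le K$.
\item For $r=k,\dots,1$, one round extends this from $2\ell s_{j,r+1}$ loops to $2\ell s_{j,r}$ loops. Indeed, cut a run whose length lies between these numbers into words of between $\ell s_{j,r+1}$ and $2\ell s_{j,r+1}$ loops each. These words are already simple. Condition (a) is trivial for $r=k$, and otherwise follows from (i) and \eqref{eq:collapse}. Condition (b) follows from (ii).
\item All $j$-runs are now simple. One more round makes all segments of level $j$ simple, by $(*)$ if $j\ge1$, and by appending a mark if $j=0$. These segments include the $(j+1)$-loops.
\end{itemize}
A last round attaches $\triangleright$ and $\triangleleft$. There are $(k+1)(k+2)+1\le2d$ rounds. So the final degree is $\Lambda^{O(k^2)}$, and the final error is at most $e^{2\Lambda-\Lambda^2}\le\eta_*$. Each round multiplies the number of cells by $\Lambda^{O(k^2d^2)}$, for a total of $e^{O(\Gamma)}$.
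\end{proof}

\section{Proof of the Initialization Guarantee}\label{app:list}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Write $n=n(\alpha')$, and consider the source given by $P$ and $\psi^*$. For $\theta\in\Theta$, let $\cE_\theta=\{w:\disc_w(\theta,\theta^*)>\gamma\}$.

Call a fresh record, with its hidden path, \emph{novel} if it has a gap in an interval of $\psi^*$ that $Y$ does not meet, or if for some $0\le j\le k$ it has a $j$-run longer than all those in $Y$. Among $n+1$ records, each of these $2k+1$ kinds of novelty can hold for at most one record relative to the others. By symmetry, a fresh record is novel with probability at most $(2k+1)/(n+1)$.

With probability at least $0.99$, all of the following hold.
\begin{enumerate}
\item Given $Y$ and its hidden paths, a fresh record is novel with probability at most $\alpha'/4$. This follows from Markov's inequality.
\item Every record of $Y$ satisfies the conclusion of Theorem~\ref{thm:structure} and is $\cE_\theta$-regular for all $\theta\in\Theta$. This follows from a union bound.
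\item All gaps of $Y$ lie in the domain of $\psi^*$. Moreover, $A_w(\theta)_{11}\le e^{\Lambda^2}A_w(\theta^*)_{11}$ for all $\theta\in\Theta$ and all subwords $w$ of the words $\psi^*(y)$, $y\in Y$.
\end{enumerate}
To check item 3, we may draw the records from $h^*$, at a cost of $O(n\tau)$ in probability. Under $\theta^*$, the subword at given positions equals $w$ with probability at most $\|A_w(\theta^*)\|\le ke^{2L}A_w(\theta^*)_{11}$. The numbers $A_w(\theta)_{11}$ sum to at most $1$ over the words of a given length. So a given $\theta$ violates the inequality at these positions with probability at most $ke^{2L-\Lambda^2}$. There are at most $nT^2e^\Lambda$ choices of record, positions and $\theta$.

Assume items 1--3. Let $\psi$ be the restriction of $\psi^*$ to its intervals that meet $S_Y$. The algorithm considers this ruler, and by item 3 the corresponding $\Theta'$ contains $\theta^*$.

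\emph{Accuracy.} By maximality, the algorithm adds a pair $(\psi,\theta)$ with $\theta$ close to $\theta^*$. For $j\ge1$, the windows of a $j$-run in $Y$ are segments, so none of them lies in $\cE_\theta$. By (i), all $j$-runs in $Y$ have fewer than $\ell s_j(\cE_\theta)$ loops.

Take a fresh record $x$ that is not novel, is $\cE_\theta$-regular, and has all gaps in the domain of $\psi^*$. Because the matrices are positive, $\disc_w(\theta,\theta^*)$ is subadditive under concatenation. The strings of blanks in $\psi(x)$ belong to $\mathcal W$, so each block has discrepancy at most $2\gamma$.

The $j$-runs of $x$ are no longer than those of $Y$. By (ii) and the cutting rule, each splits into at most $K$ single loops and $K+1$ windows of discrepancy at most $\gamma$. By $(*)$ and induction, segments of level $j$ have discrepancy at most $2(2K+3)^j\gamma$. Hence $\triangleright\psi(x)\triangleleft$ has discrepancy at most $3(2K+3)^k\gamma=\alpha'/4$.

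By \eqref{eq:density}, $f_{(\psi,\theta)}\ge e^{-\alpha'/4}f_{h^*}$ on a set of $P$-measure at least $1-\alpha'/4-2\tau$. It follows that $\TV((\psi,\theta),P)\le\alpha'/2+4\tau\le\alpha'$.

\emph{Size.} The algorithm considers only rulers whose intervals all meet the domain of $\psi^*$. There are at most $(W^4+1)^k$ such rulers, and this set does not depend on $Y$. We may therefore include in item 2 the conclusion of Theorem~\ref{thm:structure} for the source of each of them.

Fix one such ruler, and let $B$ be the intersection of its $\Theta'$ with a cell of its partition. For $w\in\mathcal W$ or a single letter, the function
\[
\theta\mapsto\log A_w(\theta)_{ij}-\max_{\theta'\in\Theta}\log A_w(\theta')_{11}
\]
is bounded by $\Lambda^2+2L$ in absolute value on $B$, and has degree $D_*$ with error $\eta_*$. Apply Lemma~\ref{lem:partition} with ratio $\gamma/(4\Lambda^2)$. It splits $B$ into $(D_*\Lambda/\gamma)^{O(d^2)}$ parts, in each of which all pairs are close. Each part contributes at most one hypothesis. Summing over cells and rulers gives at most $\exp(O(\Gamma+d^2\log(1/\alpha')))\le M(\alpha')$ hypotheses, so the list is returned in full.
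\end{proof}

\end{document}
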